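# A short analysis of local search for minimum label spanning trees with bounded color classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Minimum Label Spanning Tree problem asks for a spanning tree with as few colors as possible in an edge-colored graph. Brüggemann, Monnot & Woeginger analyzed local search that exchanges up to $k$ colors at a time, for graphs in which no color has more than $r\ge 2$ edges. They proved that the worst case ratio of local optima is exactly $(r+1)/2$ for $k=2$, and that no fixed $k$ brings it below $r/2$.

We give simpler, self-contained proofs of these results. The upper bound follows by extending a forest to a spanning tree twice, and needs no minimal counterexample, contraction or deletion. For $r\ge3$ both lower bounds come from a single construction, whose ratio is strictly greater than $r/2$ for every $k\ge2$. A five-vertex graph settles tightness for $r=k=2$.

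**Keywords:** Graph algorithms; approximation algorithms; local search; spanning trees; girth.

## 1 Introduction

An instance of the *Minimum Label Spanning Tree problem* (MinLST) is a simple connected graph $G$ on $n\geq2$ vertices, together with a color for each edge. We look for a spanning tree whose edges carry the fewest distinct colors, and we write $\mathrm{OPT}$ for this minimum. MinLST$_r$ is the restriction to instances with at most $r$ edges of each color.

The problem is due to Chang & Leu [2], who showed that it is NP-hard. Krumke & Wirth [6] proved a logarithmic guarantee for a greedy algorithm, and Xiong, Golden & Wasil [9] obtained the greedy guarantee $1+\frac12+\dots+\frac1r$ for MinLST$_r$. Brüggemann, Monnot & Woeginger [1] studied local search for MinLST$_r$ with the *$k$-switch* neighborhoods. Their main theorem says that local optima for $k=2$ are $(r+1)/2$-approximations. They complemented it with a tight example, and with a second family of examples whose ratio tends to $r/2$ for every fixed $k$. Lai, Zhou, He & Zhang [7] later applied the theorem to evolutionary algorithms, quoting it without proof. We know of no earlier proof other than the one in [1].

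**Results of this paper.** Section 2 fixes the terminology. Section 3 gives a direct proof of the $(r+1)/2$ bound for all $r\ge2$ (Theorem 3.1). The idea of counting singleton colors comes from [1]. There, a singleton is a color that occurs once *in the graph*. To make the count work, the argument passes to a smallest counterexample, contracts the colors shared by the local and the global optimum, and deletes all edges outside the two trees. Both operations must be checked to preserve local optimality. We instead count the colors that occur once *in the locally optimal tree*, and bound their number by extending a forest twice. This works in the given graph, however the two solutions overlap, so all of these reductions disappear.

Section 4 replaces the two lower bound constructions of [1] by one. It yields tightness for $k=2$ (Theorem 3.2) and a ratio above $r/2$ for every $k\geq 2$ (Theorem 4.4), in both cases for $r\ge3$. The case $r=2$ is handled separately. Our construction combines the wheels of the first example in [1] with the indexing of colors by a regular graph of large girth from the second. It needs no perfect matching, no second special vertex, and no passage to a limit. For the graphs of large girth, [1] relies on Erdős & Sachs [3] and Hurkens & Schrijver [5]. We include a short standard construction instead, so that no outside theorem is used. The complexity results of [1] are independent of local search and are not discussed here.

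## 2 The $k$-switch neighborhoods

Trees and forests are identified with their edge sets. A set of colors is *feasible* if some spanning tree uses only colors from this set.

**Definition 2.1** ([1]). *Let $C$ be a feasible color set. A feasible set $C'$ belongs to the $k$-switch neighborhood of $C$ if $|C-C'|\le k$ and $|C'-C|\le k$. If no such $C'$ is smaller than $C$, then $C$ is a local optimum for this neighborhood.*

A spanning tree is called a local optimum if its color set is one. The upper bound rests on the following elementary fact.

**Observation 2.2.** *Let $F$ be a forest and $T$ a spanning tree of $G$. Then $F$ can be extended to a spanning tree by adding $n-1-|F|$ edges of $T-F$.*

**Proof.** While the forest has more than one component, some edge of $T$ joins two of its components. Add this edge. ∎

## 3 Local optima for the 2-switch neighborhood

**Theorem 3.1.** *In any instance of* MinLST*, every local optimum $C$ for the 2-switch neighborhood satisfies*

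$$2|C|\;\le\; n-1+\mathrm{OPT}.$$

*In particular, $|C|\le\frac{r+1}{2}\,\mathrm{OPT}$ for every $r\ge2$ and every instance of* MinLST$_r$.

**Proof.** Let $T$ be a spanning tree with colors in $C$. It uses all of $C$, since an unused color could be dropped. Let $S$ consist of the edges of $T$ whose color occurs only once in $T$. The other $|C|-|S|$ colors occur at least twice in $T$, so

$$2|C|\;\le\; n-1+|S|.$$

Suppose that $|S|>\mathrm{OPT}$. Extend the forest $T-S$ to a spanning tree by $|S|$ edges of an optimal tree. Two of these edges, say $f$ and $g$, have the same color. Now extend the forest $(T-S)\cup\{f,g\}$ to a spanning tree by edges of $T$. This takes only $|S|-2$ edges of $S$, so two edges of $S$ are not taken. Removing their two colors from $C$ and then adding the color of $f$ and $g$ gives a smaller feasible set, contrary to local optimality.

Hence $|S|\le\mathrm{OPT}$, which proves the first claim. The second follows because an optimal tree in MinLST$_r$ has $n-1\le r\cdot\mathrm{OPT}$ edges. ∎

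The proof does not require the added color to be new, or $f$ and $g$ to lie outside $T$. In every case the final set contains all colors of the new tree and has at most $|C|-1$ elements.

**Theorem 3.2.** *For every $r\ge2$, some instance of* MinLST$_r$ *has a local optimum for the 2-switch neighborhood with exactly $\frac{r+1}{2}\,\mathrm{OPT}$ colors.*

For $r\ge3$ this is the smallest case of the construction in the next section, and we give the proof there.

## 4 Local optima for the $k$-switch neighborhood

The instances in this section are built from an auxiliary multigraph $H$. It has no loops, but it may have parallel edges, and two parallel edges count as a cycle of length 2. The *girth* of $H$ is the length of a shortest cycle.

The existence statement below is classical [3]. The proof is the well-known mod 2 covering construction. See Ostrovskii [8] for a use of such covers, and Hoory [4] for a related argument with 2-lifts.

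**Lemma 4.1.** *For all $r\ge2$ and $k\ge2$, there is a finite loopless $r$-regular multigraph of girth at least $k$.*

**Proof.** Two vertices joined by $r$ parallel edges have girth 2. It therefore suffices to turn an example $H$ of girth $g$ into an example $H'$ of girth at least $2g$.

The vertices of $H'$ are the pairs $(w,A)$ with $w\in V_H$ and $A\subseteq E_H$. For every edge $e=[v,w]$ of $H$ and every $A$, the vertices $(v,A)$ and $(w,A\mathbin{\triangle}\{e\})$ are joined by one edge with label $e$. The edges at $(w,A)$ correspond bijectively, through their labels, to the edges at $w$. So $H'$ is loopless and $r$-regular.

The labels along a cycle of $H'$ form a closed walk in $H$ that never uses an edge twice in succession. A forest contains no such walk, so the walk uses at least $g$ distinct edges. Each of them is used an even number of times, because $A$ returns to its initial value. Thus the cycle has length at least $2g$. ∎

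Now let $r\ge3$, and let $H=(V_H,E_H)$ be any loopless $r$-regular multigraph with $N$ vertices and girth at least $k\ge2$. The graph $G$ consists of $N$ wheels with a common hub $z$ and no other common vertex. The wheel of $w\in V_H$ has the rim cycle $w_1,\dots,w_r$. Its edges split into two spanning trees of the wheel, with $r$ edges each:

- the path $P_w$ through $z,w_1,\dots,w_r$, in this order;
- the tree $Q_w$ with edges $[z,w_2],\dots,[z,w_r]$ and $[w_r,w_1]$.

As colors we use the vertices of $H$, the edges of $H$, and one further color $c^*$.

(C1) All edges of $Q_w$ receive the color $w$.

(C2) The $r$ edges of $P_w$ are colored bijectively by the $r$ edges of $H$ at $w$.

(C3) Afterwards a single path edge of $G$ is chosen, and its color $e^*\in E_H$ is changed to $c^*$.

The graph $G$ is simple and connected, and no color has more than $r$ edges. So it is an instance of MinLST$_r$.

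**Lemma 4.2.** *This instance has $\mathrm{OPT}=N$.*

**Proof.** The union of the $Q_w$ is a spanning tree with $N$ colors. Every spanning tree has $rN$ edges, and hence at least $N$ colors. ∎

**Lemma 4.3.** *The union of the paths $P_w$ is a spanning tree with $rN/2+1$ colors, and it is a local optimum for the $k$-switch neighborhood.*

**Proof.** The union is a spanning tree with color set $C=E_H\cup\{c^*\}$, and $|E_H|=rN/2$. Suppose that removing $X\subseteq C$ and adding $Y\subseteq V_H$ gives a feasible set, where $|Y|<|X|\le k$.

The wheels meet only in $z$, so each must be connected by its own edges. If $w\notin Y$, then no edge of $Q_w$ is available and all of $P_w$ is needed. Therefore

$$\text{if a color of $X$ occurs on $P_w$, then } w\in Y. \tag{1}$$

In particular, $Y$ is nonempty. By (1), every edge of $H$ in $X-\{e^*,c^*\}$ has both ends in $Y$. If $X$ contains both $e^*$ and $c^*$, then $e^*$ also has both ends in $Y$. So $Y$ induces at least $|X|-1\ge|Y|$ edges in $H$. These edges contain a cycle of length at most $|Y|<k$, which contradicts the girth of $H$. ∎

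**Proof of Theorem 3.2.** For $r\ge3$, let $H$ consist of two vertices and $r$ parallel edges. Lemmas 4.2 and 4.3 with $k=N=2$ give $\mathrm{OPT}=2$ and a local optimum with $r+1$ colors. (This recovers the example of [1].)

For $r=2$ the wheels would have parallel edges, so we use a different graph. It has vertices $1,\dots,5$ and the color classes

$$a=\{13\},\quad b=\{35\},\quad c=\{12,34\},\quad p=\{15,25\},\quad q=\{14,23\}.$$

Both $\{p,q\}$ and $\{a,b,c\}$ give spanning trees, and $\mathrm{OPT}=2$. A smaller 2-switch neighbor of $\{a,b,c\}$ must keep one of these three colors and must supply four edges with two colors. So it is $\{c,p\}$ or $\{c,q\}$. The first separates $\{3,4\}$ from the other vertices, and the second isolates vertex 5. Hence $\{a,b,c\}$ is a local optimum. ∎

**Theorem 4.4.** *For all $k\ge2$ and $r\ge2$, some instance of* MinLST$_r$ *has a local optimum for the $k$-switch neighborhood with at least $\frac r2\,\mathrm{OPT}$ colors. For $r\ge3$, it can be chosen with strictly more than $\frac r2\,\mathrm{OPT}$ colors.*

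**Proof.** For $r=2$, any global optimum will do. For $r\ge3$, take $H$ from Lemma 4.1. Lemmas 4.2 and 4.3 give the ratio $r/2+1/N$. ∎

Theorem 4.4 of [1] is printed with the ratio $r/2+\varepsilon$ for every $\varepsilon>0$. This is a misprint for $r/2-\varepsilon$, which is what its proof gives; for $\varepsilon>1/2$ the printed version would contradict Theorem 3.1. The theorem above implies the intended statement.
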